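\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}

\newcommand{\E}{\operatorname{E}}
\newcommand{\A}{\operatorname{A}}
\newcommand{\T}{\operatorname{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf Average Marginal Effects in Ill-Posed Instrumental Regressions: Sharp Exponents under Generic Shifts of the First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the average marginal effect in a partially linear instrumental regression whose $d$ exogenous variables have a density bounded above and below on a cube. The conditional density of the treatment is infinitely differentiable and rapidly decreasing in the treatment, and $C^r$ in the exogenous variables. Over Sobolev classes, the marginal effect at a point then has no polynomial rate of estimation. We show that for every such first stage, and almost every draw of an arbitrarily small random $C^r$ shift of its conditional mean, the average effect is estimable at rate $n^{-\kappa+o(1)}$, where $\kappa=\min\{1/2,(d+r)/(d+4r)\}>1/4$. No source, link, or completeness condition is imposed. This exponent holds on a prevalent set of first-stage equations, and over Sobolev classes no larger exponent does. For smooth first stages driven by finitely many generic $C^r$ indices, $r\ge1$, one of which is a location, the exponent is $1/2$. A conservative confidence interval, valid for every first stage, attains these rates without knowledge of $r$.
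\end{abstract}

\section{Introduction}

Let an outcome $Y$, a scalar endogenous treatment $Z$, covariates $X\in\R^p$, and a scalar instrument $W$ be related by the instrumental variables (IV) model
\begin{equation}\label{eq:model}
Y=h_0(Z)+X^T\beta_0+\varepsilon,\qquad \E\{\varepsilon\,|\,S\}=0,\qquad S:=(X^T,W)^T\in\R^d ,
\end{equation}
where $d=p+1\ge1$ and $h_0$ is unknown. The parameter of interest is the average marginal effect (AME)
\begin{equation*}
\theta_0:=\E\{h_0'(Z)\}.
\end{equation*}
We call the conditional distribution of $Z$ given $S$ the \emph{first stage}.

\citet{GL} recommend the AME as an interpretable summary of $h_0$ on which inference is easier than on the whole function. They prove that a one-step kernel estimator is $\sqrt n$-consistent and asymptotically normal under source conditions. A condition of this type is necessary for regular estimation \citep{ST}: the score $f_Z'/f_Z$ must be the conditional mean, given $Z$, of a square-integrable function of $S$. This is a delicate property of the first stage, and economic reasoning rarely supports it. If it is dropped, there is much to lose. When the conditional density of $Z$ is smooth, $h_0'(z_0)$ cannot be estimated at any polynomial rate over a Sobolev class. We ask whether averaging avoids this loss as a rule, or only for special first stages.

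We show that it does so as a rule. Let $S$ have a density bounded above and below on a cube. Take \emph{any} first stage whose density is smooth and rapidly decreasing in $z$ and $C^r$ in $s$. Replace $Z$ by $Z+b(S)$, where $b$ is drawn from a fixed distribution on $C^r$ functions of arbitrarily small norm. This leaves the shape of each conditional distribution unchanged, and $h_0'(z_0)$ still has no polynomial rate. Yet, for almost every $b$, the AME can be estimated at rate $n^{-\kappa+o(1)}$, where
\begin{equation}\label{eq:kappa}
\kappa:=\min\Big\{\frac12,\ \frac{d+r}{d+4r}\Big\}>\frac14 .
\end{equation}
The rate is uniform over $h_0$ in a ball of a Sobolev space of order two, and $h_0$ need not be identified. The exponent is optimal in the following sense. In a space of first-stage equations, $\kappa$ is attained outside a shy set, the infinite-dimensional analogue of a Lebesgue null set. Over Sobolev balls, no larger exponent has this property, even if the first stage is known.

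Two further results concern practice. First, suppose the first stage depends smoothly on finitely many $C^r$ indices, $r\ge1$, one of which is a location. Location-scale models are an example. For almost every choice of the indices the exponent is then $1/2$. The estimator of \citet{GL} attains it, with penalty $1/n$ and a Cauchy weighting measure. Second, we construct a confidence interval that is asymptotically valid for every first stage and whose length attains the rates above. Its coverage therefore does not depend on the first stage being generic.

The mechanism is specific to the AME. The derivative of $\E\{h(Z)|S\}$ with respect to a shift of $Z$ is $\E\{h'(Z)|S\}$. A function $h$ that is almost invisible to the instruments but has a large AME thus requires a coincidence between $h$ and $b$. Such a coincidence is exponentially unlikely to occur at many values of $S$ at once. Because the first stage is infinitely smoothing, there are few effectively distinct functions $h$, and a union bound handles all of them. The smoothing that makes the problem ill-posed is what makes this argument work.

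\paragraph{Related literature.}
Root-$n$ inference on functionals of IV regressions is developed by \citet{AC}, \citet{Santos11}, \citet{B22,B23}, and \citet{GL}, under range or source conditions on the functional. \citet{CR}, \citet{BJ}, \citet{CP}, and \citet{CC} allow for slower rates, which they express through link conditions or sieve measures of ill-posedness. In the severely ill-posed case, the minimax rate of \citet{BJ} is logarithmic for representers of finite smoothness. Faster rates there require the representer to be suitably aligned with the operator. We assume no such alignment. We use instead a feature that \citet{GL} point out: the AME is an unknown functional, determined by the same distribution as the operator. \citet{SRR} and \citet{GR} show that Wald intervals for functionals of IV regressions can fail to be uniformly valid. Our interval projects a set of nearly valid moment restrictions, in the spirit of \citet{Santos12}, and uses a multiscale norm as in \citet{DS}.

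\citet{Andrews} and \citet{CCLN} prove that completeness is generic. Their results concern identification and give no rate. Prevalence is due to \citet{HSY}. \citet{Stinchcombe} uses it to show that the functions which standard regression schemes approximate at any prescribed rate form a shy set. The idea that a generic path regularizes averages of derivatives comes from work on differential equations by \citet{Davie}, \citet{CG}, and \citet{GG}. Our proof for index models passes through local polynomial inequalities, in the manner of \citet{BM}. Its intuition resembles that of regression kink designs \citep{CLPW}.

\paragraph{Organization of the paper.}
Section~\ref{sec:est} defines the estimators and the confidence interval. Section~\ref{sec:asy} gives their rates, and Section~\ref{sec:opt} proves that the exponent is optimal. Section~\ref{sec:conc} discusses what remains open. All proofs are in the Appendix.

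\section{The estimators}\label{sec:est}

\subsection{Estimation setup}
Let $\HH$ be a Reproducing Kernel Hilbert Space (RKHS) of functions on $\R$ with kernel $K$, and put $\|(h,\beta)\|^2:=\|h\|_\HH^2+|\beta|^2$. We write $\E_n$ for the sample mean. Given a symmetric probability measure $\mu$ on $\R^d$, \citet{GL} minimize
\begin{equation}\label{eq:GL}
M_n(h,\beta)+\lambda\|h\|_\HH^2,\qquad M_n(h,\beta):=\int\big|\E_n\{[Y-h(Z)-X^T\beta]e^{\mathbf{i}t^TS}\}\big|^2d\mu(t).
\end{equation}
We always take $\lambda=1/n$. We denote the minimizer by $(\widehat h,\widehat\beta)$ and set $\widehat\theta:=\E_n\{\widehat h'(Z)\}$.

\subsection{A multiscale estimator and a confidence interval}
The optimal exponent calls for a criterion that detects violations of the moment restriction on small sets. Fix $\varphi\in C^\infty(\R^d)$, nonnegative and supported in $[-1,1]^d$, such that $\sum_{j\in\mathbb Z^d}\varphi(\cdot-j)=1$. For integers $\ell\ge0$ let $\varphi_{\ell j}(s):=\varphi(2^\ell s-j)$, and define
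\begin{equation}\label{eq:L}
L_n(h,\beta):=\max_{\ell:\,2^{\ell d}\le\sqrt n}\ \max_j\ 2^{\ell d/2}\big|\E_n\{\varphi_{\ell j}(S)[Y-h(Z)-X^T\beta]\}\big|+\frac{\|(h,\beta)\|}{\sqrt n}.
\end{equation}
Let $(\widetilde h,\widetilde\beta)$ be a measurable minimizer, and set $\widetilde\theta:=\E_n\{\widetilde h'(Z)\}$. Projecting $h$ on the span of $K(\cdot,Z_1),\dots,K(\cdot,Z_n)$ preserves the first term of \eqref{eq:L} and does not increase the second. A minimizer therefore exists and solves a finite-dimensional convex program. Like $\widehat\theta$, this estimator requires no estimate of the first stage.

For inference, put $\delta_n:=(\log n)^2/\sqrt n$ and $\mathcal C_n:=\{(h,\beta):L_n(h,\beta)\le L_n(\widetilde h,\widetilde\beta)+\delta_n\}$. Our interval is
\begin{equation*}
I_n:=\Big[\inf_{\mathcal C_n}\E_n\{h'(Z)\}-\delta_n,\ \sup_{\mathcal C_n}\E_n\{h'(Z)\}+\delta_n\Big].
\end{equation*}
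It contains $\widetilde\theta$. We write $|I_n|$ for its length.

\section{Asymptotic Analysis}\label{sec:asy}

A constant $B\ge1$ and the density $f_S$ of $S$ are fixed throughout.

\begin{assumption}\label{as:data}
(i) The sample is i.i.d.\ and satisfies \eqref{eq:model}; (ii) $S$ takes values in $\cS:=[0,1]^d$, on which $1/B\le f_S\le B$; (iii) $\E\{\varepsilon^4|S\}\le B$; (iv) $\|(h_0,\beta_0)\|\le B$.
\end{assumption}

The procedures do not use $B$. The density $f_S$ need not be smooth, and the dependence between $\varepsilon$ and $Z$ is unrestricted.

\begin{assumption}\label{as:rkhs}
Every $h\in\HH$ is continuously differentiable, and $\max\{\|h\|_\infty,\|h'\|_\infty\}\le\|h\|_\HH$.
\end{assumption}

This holds for the Gaussian kernel $\exp(-|z-u|^2/2)$ and for the Sobolev space $H^{k_0}(\R)$ of any integer order $k_0\ge2$. The next condition is needed only for $\widehat\theta$.

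\begin{assumption}\label{as:mu}
For some $\omega>0$ and $c>0$, $\mu$ has a density that is at least $c(1+|t|)^{-d-2\omega}$.
\end{assumption}

The multivariate Cauchy distribution, whose characteristic function is $e^{-|s|}$, satisfies it with $\omega=1/2$.

Given a first stage $f$, let $\mathcal P(f)$ be the set of data-generating processes that have this first stage and satisfy Assumption~\ref{as:data}.

\begin{definition}\label{def:exp}
An estimator $\check\theta$ has exponent $\kappa'$ at $f$ if, for every $\nu>0$,
\[
\sup_{\mathcal P(f)}\Pr\big(|\check\theta-\theta_0|>n^{-\kappa'+\nu}\big)\to0 .
\]
The interval $I_n$ has exponent $\kappa'$ at $f$ if the same holds with $|I_n|$ in place of $|\check\theta-\theta_0|$.
\end{definition}

Both estimators are governed by one modulus of continuity. For $\delta\in(0,1)$ and $\gamma\le d/2$, let $\Omega_f(\delta,\gamma)$ be the supremum of $|\E\{h'(Z)\}|$ over the pairs with $\|(h,\beta)\|\le1$ and
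\begin{equation}\label{eq:constraints}
\big|\E\{\varphi_{\ell j}(S)[h(Z)+X^T\beta]\}\big|\le\delta2^{-\ell\gamma}\quad\text{for all $j$ and all $\ell$ with }2^{\ell d}\le1/\delta .
\end{equation}

\begin{proposition}\label{prop:reduction}
Let Assumptions~\ref{as:data} and~\ref{as:rkhs} hold. The following statements hold uniformly over all first stages $f$ and over $\mathcal P(f)$.
\begin{enumerate}[label=(\roman*)]
\item With probability tending to one, $\theta_0\in I_n$ and $|I_n|\le12(\log n)^2\{\Omega_f(\delta_n,d/2)+\delta_n\}$.
\item Under Assumption~\ref{as:mu}, $|\widehat\theta-\theta_0|=O_P\big(\Omega_f(n^{-1/2},-\omega)+n^{-1/2}\big)$.
\end{enumerate}
\end{proposition}

Thus $I_n$ covers $\theta_0$ even if the instrument is irrelevant. The main task is to bound $\Omega_f$, and we do so for the following class.

\begin{definition}\label{def:order}
Let $r\ge0$ be an integer. A conditional density $f(z|s)$ is a first stage of order $r$ if each $\partial_z^jf$, $j\ge0$, is $C^r$ on $\R\times\cS$ and
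\[
\sup_{z,s}\,(1+|z|)^k|\partial_s^\alpha\partial_z^jf(z|s)|<\infty\qquad\text{for all $j,k\ge0$ and }|\alpha|\le r .
\]
For $b\in C^r(\cS)$, the shifted first stage is $f_b(z|s):=f(z-b(s)\,|\,s)$.
\end{definition}

This definition contains no relevance condition, and it allows $Z$ to be independent of $S$. So no rate can hold for all such first stages.

To measure the exceptions we use a random series. Let $R:=r+2$, and let $\psi$ be the tensor-product cardinal B-spline of order $R$. It is nonnegative, of class $C^r$, and has support $[0,R]^d$. Put $\psi_{\ell k}(s):=\psi(2^\ell s-k)$, where $k\in\mathbb Z^d$ ranges over the indices for which $\psi_{\ell k}$ does not vanish identically on $\cS$. Fix any $a>0$, and let $\Pi_r$ be the law of
\begin{equation}\label{eq:b}
b=\sum_{\ell\ge0}a_\ell\sum_k\xi_{\ell k}\psi_{\ell k},\qquad a_\ell:=\frac{a\,2^{-\ell r}}{(\ell+1)^2},
\end{equation}
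where the $\xi_{\ell k}$ are independent and uniform on $[-1,1]$. The series converges in $C^r(\cS)$ uniformly in the coefficients. Hence $\Pi_r$ has compact support, on which $\|b\|_{C^r}\le Ca$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:data} and~\ref{as:rkhs} hold, and let $f$ be any first stage of order $r$. For $\Pi_r$-almost every $b$:
\begin{enumerate}[label=(\roman*)]
\item $\widetilde\theta$ and $I_n$ have exponent $\kappa=\min\{1/2,(d+r)/(d+4r)\}$ at $f_b$;
\item under Assumption~\ref{as:mu}, $\widehat\theta$ has exponent $(d+r)/(2d+4r+2\omega)$ at $f_b$.
\end{enumerate}
\end{theorem}

The shift only serves to say which first stages are typical. The estimators know neither $b$ nor $r$, and the null set does not depend on $h_0$, $\beta_0$, or the law of $\varepsilon$. Without covariates, $\kappa=2/5$ for $r=1$ and $\kappa=1/3$ for $r=2$. Continuous covariates raise the exponent, since partial linearity turns them into instruments, and $\kappa=1/2$ as soon as $d\ge2r$. With Cauchy weights, the exponent in (ii) also exceeds $1/4$ for all $d$ and $r$.

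The loss for $r>d/2$ comes from changes in the shape of the conditional distribution on small sets of values of $S$. It disappears if the shape is driven by finitely many indices that are themselves generic.

\begin{assumption}\label{as:index}
For some $\vartheta=(\vartheta_1,\dots,\vartheta_q):\cS\to\R^q$,
\[
f(z|s)=F\big(z-\vartheta_1(s)\,\big|\,s,\vartheta_2(s),\dots,\vartheta_q(s)\big).
\]
Here $F$ is a conditional density that is $C^\infty$ on $\R\times\cS\times\R^{q-1}$. For every $k$, $F$ and each of its derivatives are $O((1+|z|)^{-k})$, locally uniformly in the conditioning arguments.
\end{assumption}

\begin{theorem}\label{th:index}
Let Assumptions~\ref{as:data}, \ref{as:rkhs}, and~\ref{as:index} hold, with $\vartheta=\vartheta^\circ+(b_1,\dots,b_q)$ for an arbitrary $\vartheta^\circ\in C^r(\cS;\R^q)$ and $r\ge1$. For $\Pi_r^{\otimes q}$-almost every $(b_1,\dots,b_q)$, both $\widetilde\theta$ and $I_n$ have exponent $1/2$ at $f$. Under Assumption~\ref{as:mu}, so does $\widehat\theta$.
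\end{theorem}

Neither $F$ nor $q$ needs to be known, and $q$ may exceed $d$.

\medskip\noindent\textbf{Example 1 (Location-scale first stage).}
Let $Z=\vartheta_1(S)+\exp(\vartheta_2(S))V$, where $V$ is independent of $S$ and is normal, logistic, or a finite normal mixture. Theorem~\ref{th:index} gives a nearly parametric rate for almost every location and scale, with a single instrument of bounded support.\hfill$\blacksquare$

\medskip\noindent\textbf{Example 2 (Failure of completeness).}
Let $Z=b(S)+V$, where $V$ is independent of $S$ and has a smooth, compactly supported density that is constant on $[-2,2]$. Take $a$ so small that $\|b\|_\infty\le1$. Every $h$ supported in $[-1,1]$ with $\int h=0$ satisfies $\E\{h(Z)|S\}=0$. Completeness fails for every such $b$, while Theorem~\ref{th:index} applies with $q=1$.\hfill$\blacksquare$

\medskip
These results cover designs that the source condition of \citet{GL} excludes. That condition implies $\int hf_Z'=\E\{h(Z)q_0(S)\}$ for all $h\in\HH$, where $q_0$ is the Fourier transform of a finite measure and hence bounded. Suppose that $Z$ has compact support and that $\HH$ is dense in the continuous functions on it. Then $|f_Z'|\le Cf_Z$. By Gronwall's inequality, this rules out every $C^1$ density that vanishes at the boundary of its support.

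\section{Optimality of the exponent}\label{sec:opt}

One may wonder whether $\kappa$ reflects only our choice of $\Pi_r$, or our restriction to location shifts. To answer this we use a notion of ``almost every'' that refers to no particular measure.

Let $V$ be independent of $S$, with a fixed density $f_V\in C^\infty(\R)$ supported in $[0,1]$. Consider first-stage equations $Z=Q(S,V)$. Let $\QQ$ be the Fr\'echet space of functions $Q$ on $\cS\times[0,1]$ such that every $\partial_v^jQ$ is $C^r$, with the norms
\[
\|Q\|_i:=\max_{|\alpha|\le r,\ j\le i}\|\partial_s^\alpha\partial_v^jQ\|_\infty,\qquad i\ge1 .
\]
The equations that are increasing in $v$ form the open set $\QQ_+:=\{Q:\min\partial_vQ>0\}$. For $Q\in\QQ_+$, the conditional density $f_Q$ equals $f_V/\partial_vQ$ at $z=Q(s,v)$, and is zero elsewhere. Its derivatives in $z$ are obtained by applying $(\partial_vQ)^{-1}\partial_v$ repeatedly. Since $f_V$ vanishes to infinite order at $0$ and $1$, $f_Q$ is a first stage of order $r$. Its bounds are uniform on compact subsets of $\QQ_+$.

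\begin{definition}[\citealp{HSY}]
A subset of $\QQ$ is shy if it lies in a Borel set all of whose translates are null for some compactly supported probability measure on $\QQ$. A property holds for almost every $Q\in\QQ_+$ if the subset of $\QQ_+$ on which it fails is shy.
\end{definition}

In finite dimension, the shy sets are exactly the Lebesgue null sets. In general they have empty interior and are stable under countable unions.

\begin{theorem}\label{th:opt}
Let Assumptions~\ref{as:data} and~\ref{as:rkhs} hold, and let $\kappa$ be given by \eqref{eq:kappa}.
\begin{enumerate}[label=(\roman*)]
\item For almost every $Q\in\QQ_+$, $\widetilde\theta$ and $I_n$ have exponent $\kappa$ at $f_Q$.
\end{enumerate}
Suppose in addition that $\HH=H^{k_0}(\R)$ for an integer $k_0\ge2$.
\begin{enumerate}[label=(\roman*),start=2]
\item There is a subset of $\QQ_+$ that is not shy and at each point of which no estimator of $\theta_0$ has an exponent larger than $\kappa$. This includes estimators that know $Q$ and $f_S$.
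\item At every first stage of order $r$ and for every $z_0$, no estimator of $h_0'(z_0)$ has a positive exponent, in the sense of Definition~\ref{def:exp} with $h_0'(z_0)$ in place of $\theta_0$.
\end{enumerate}
\end{theorem}

Over Sobolev balls, the best exponent available for almost every first stage is thus exactly $\kappa$ for the average effect, and zero for the effect at a point. Neither depends on the Sobolev order. The lower bound in (ii) is proved along a subsequence of sample sizes, which is enough to exclude a larger exponent.

\section{Conclusion}\label{sec:conc}

For infinitely smoothing first stages that are $C^r$ in the exogenous variables, averaging the marginal effect restores a polynomial rate outside a negligible set, and we have found the optimal exponent. The rates are not uniform in the first stage. They draw on variation of the first stage at all scales, so they need not hold at a given parametric specification. We obtain no limit distribution, and the coverage of $I_n$ tends to one rather than to a nominal level. Determining the $n^{o(1)}$ factors and calibrating the interval are open problems.

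\section*{Appendix}
Appendix~\ref{app:main} proves Proposition~\ref{prop:reduction} and the three theorems, using the lemmas of Appendix~\ref{app:aux}. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, on the scales and thresholds under consideration, or on $(h,\beta)$ in the unit ball. For a pair $(h,\beta)$ and $s=(x^T,w)^T$ we write
\[
g(s):=\E\{h(Z)|S=s\}+x^T\beta,\qquad D(s):=\E\{h'(Z)|S=s\}.
\]

\appendix
\section{Proofs of the main results}\label{app:main}

\noindent\textbf{Proof of Proposition~\ref{prop:reduction}.}
$(i)$ We use Bernstein's inequality in a separable Hilbert space, a consequence of \citet[Theorem~3.4]{Pinelis}. If the $\zeta_i$ are i.i.d.\ and centered, with $\|\zeta_i\|\le M$ and $\E\|\zeta_i\|^2\le\sigma^2$, then
\[
\Pr(\|\E_n\zeta\|\ge x)\le2\exp\{-nx^2/(2\sigma^2+2Mx/3)\}.
\]
Only $O(\sqrt n)$ of the functions $2^{\ell d/2}\varphi_{\ell j}$ in \eqref{eq:L} are nonzero on $\cS$. Each is bounded by $n^{1/4}$ and has second moment at most $C$. We claim that, with probability tending to one and for all these $(\ell,j)$,
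\begin{align}
2^{\ell d/2}|\E_n\{\varphi_{\ell j}(S)\varepsilon\}|&\le\delta_n/2,\label{eq:ev1}\\
\sup_{\|(h,\beta)\|\le1}2^{\ell d/2}\big|(\E_n-\E)\{\varphi_{\ell j}(S)[h(Z)+X^T\beta]\}\big|&\le\delta_n,\label{eq:ev2}\\
\sup_{\|h\|_\HH\le1}|(\E_n-\E)\{h'(Z)\}|&\le\delta_n/B.\label{eq:ev3}
\end{align}
For \eqref{eq:ev1}, truncate $\varepsilon$ at $n^{1/4}(\log n)^{1/2}$. This alters the sample with probability at most $B/(\log n)^2$, and it alters each expectation by $O(n^{-3/4})$. Bernstein's inequality with $M=C(n\log n)^{1/2}$ bounds each deviation probability by $2\exp\{-c(\log n)^{3/2}\}$, so a union bound applies. For \eqref{eq:ev2}, apply the same inequality to the centered vectors $2^{\ell d/2}\varphi_{\ell j}(S)(K(\cdot,Z),X)$, with $M=Cn^{1/4}$. For \eqref{eq:ev3}, note that $h\mapsto h'(z)$ has a representer of norm at most one. The left side therefore has second moment at most $1/n$.

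On this event and for large $n$, $L_n(h_0,\beta_0)\le\delta_n$. Hence $(h_0,\beta_0)\in\mathcal C_n$, and \eqref{eq:ev3} gives $\theta_0\in I_n$.

Any $(h,\beta)\in\mathcal C_n$ has $L_n(h,\beta)\le2\delta_n$, and so $\|(h,\beta)\|\le2(\log n)^2$. The difference $(h-h_0,\beta-\beta_0)$ then has norm at most $3(\log n)^2$, and its normalized sample moments are at most $3\delta_n$. By \eqref{eq:ev2}, this difference divided by $6(\log n)^2$ satisfies \eqref{eq:constraints} with $\delta=\delta_n$ and $\gamma=d/2$. Using \eqref{eq:ev3} again,
\[
|\E_n\{h'(Z)\}-\theta_0|\le6(\log n)^2\,\Omega_f(\delta_n,d/2)+2(\log n)^2\delta_n .
\]
This gives the bound on $|I_n|$.

\medskip
$(ii)$ Define $\A(h,\beta)(t):=\E\{[h(Z)+X^T\beta]e^{\mathbf{i}t^TS}\}$, as an operator into $L^2(\mu)$. Its sample version $\widehat\A$ is an average of i.i.d.\ rank-one operators of bounded norm. Computing the variance in Hilbert--Schmidt norm gives $\|\widehat\A-\A\|_{op}=O_P(n^{-1/2})$.

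Since $\E M_n(h_0,\beta_0)\le C/n$, the minimum of \eqref{eq:GL} is $O_P(1/n)$. Therefore $\|\widehat h\|_\HH=O_P(1)$ and $\|\widehat\A(\widehat h-h_0,\widehat\beta-\beta_0)\|_\mu=O_P(n^{-1/2})$. Uniqueness of Fourier transforms gives $\|\A(0,\beta)\|_\mu\ge c|\beta|$, with $c$ depending only on $f_S$ and $\mu$. It follows that $\widehat\beta=O_P(1)$, and then that
\[
\|\A(\widehat h-h_0,\widehat\beta-\beta_0)\|_\mu=O_P(n^{-1/2}).
\]
Let $\check\varphi$ be the Fourier transform of $\varphi$. By Fourier inversion, the Cauchy--Schwarz inequality, and Assumption~\ref{as:mu}, every pair $(h,\beta)$ satisfies
\begin{align*}
|\E\{\varphi_{\ell j}(S)g(S)\}|&\le C\|\A(h,\beta)\|_\mu\Big(\int2^{-2\ell d}|\check\varphi(2^{-\ell}t)|^2(1+|t|)^{d+2\omega}dt\Big)^{1/2}\\
&\le C2^{\ell\omega}\|\A(h,\beta)\|_\mu .
\end{align*}
Divide $(\widehat h-h_0,\widehat\beta-\beta_0)$ by a large constant. With probability arbitrarily close to one, the result lies in the unit ball and satisfies \eqref{eq:constraints} with $\delta=n^{-1/2}$ and $\gamma=-\omega$. Finally, $(\E_n-\E)\{\widehat h'(Z)\}=O_P(n^{-1/2})$ by the moment bound used for \eqref{eq:ev3}.\hfill$\blacksquare$

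\bigskip\noindent\textbf{Proof of Theorem~\ref{th:main}.}
Fix $b$ in the set of full measure given by Lemma~\ref{lem:cells}. For $\gamma\le d/2$ put $e:=\min\{1,(d+r)/(d+2r-\gamma)\}$. We prove that, for all sufficiently small $\nu>0$,
\begin{equation}\label{eq:modulus}
\Omega_{f_b}(\delta,\gamma)\le\delta^{e-C\nu}\quad\text{for all small }\delta,
\end{equation}
where $C$ depends only on $d$ and $r$. Both parts of the theorem then follow from Proposition~\ref{prop:reduction}, with $\gamma=d/2$ and $\gamma=-\omega$.

Let $(h,\beta)$ lie in the unit ball and satisfy \eqref{eq:constraints}. Choose the integer $\bar\ell$ such that $\eta:=2^{-\bar\ell}$ lies in $[\delta^{e/(d+r)},2\delta^{e/(d+r)})$. Then $\eta^d\ge\delta$, so \eqref{eq:constraints} applies at all levels $\ell\le\bar\ell$. At these levels, $t_\ell:=\delta2^{-\ell\gamma}$ satisfies
\[
\delta^{3/2}\le t_\ell\le\eta,\qquad 2^{\ell r}t_\ell\le\delta\max\{1,\eta^{\gamma-r}\}\le\delta^e .
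\]
For $\gamma<0$, the bound $t_\ell\le\eta$ follows from $\delta\le\eta^{d+2r-\gamma}$.

Put $J:=\lceil\delta^{-2\nu}\rceil$ and $D_{\ell k}:=\E\{\psi_{\ell k}(S)D(S)\}$. By Lemma~\ref{lem:cells}, for small $\delta$ and each $\ell\le\bar\ell$ there is a set $\mathcal E_\ell$ of exceptional indices such that
\begin{equation}\label{eq:good}
\#\mathcal E_\ell\le J,\qquad |D_{\ell k}|\le J\delta^e\quad\text{for }k\notin\mathcal E_\ell .
\end{equation}

\emph{Step 1: refining the exceptional splines.}
The B-splines of a given level sum to one on $\cS$. They also satisfy the two-scale relation
\[
\psi_{\ell k}=\sum_jw_{j-2k}\psi_{\ell+1,j},\qquad w_j:=\prod_{i=1}^d2^{1-R}\binom R{j_i},
\]
in which $\sum_kw_{j-2k}=1$ for each $j$. Define $c_{0k}:=1$ and $c_{\ell+1,j}:=\sum_{k\in\mathcal E_\ell}c_{\ell k}w_{j-2k}$. These weights lie in $[0,1]$, and at most $(R+1)^dJ$ of them are nonzero at each level. By induction,
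\[
1=\sum_{\ell<\bar\ell}\ \sum_{k\notin\mathcal E_\ell}c_{\ell k}\psi_{\ell k}+\sum_kc_{\bar\ell k}\psi_{\bar\ell k}\qquad\text{on }\cS .
\]
Multiplying by $D$, taking expectations, and using \eqref{eq:good}, we obtain
\begin{equation}\label{eq:step1}
|\E\{h'(Z)\}|\le C\bar\ell J^2\delta^e+CJ\eta^d\|D\|_\infty .
\end{equation}

\emph{Step 2: a uniform bound.}
We show that
\begin{equation}\label{eq:step2}
\|D\|_\infty\le CJ^{dr}H,\qquad H:=J\delta^e\eta^{-d}+(J\eta)^r .
\end{equation}
In the notation of Appendix~\ref{app:aux}, $D(s)=\partial_yU_h(s,b(s))$, so $\|D\|_{C^r}\le C$. This proves \eqref{eq:step2} when $r=0$.

Let $r\ge1$, let $s\in\cS$, and let $M$ be a large integer depending only on $d$ and $r$. If $\nu$ and $\delta$ are small, then $(J+1)MR\eta\le1$. Choose a cube $I\subset\cS$ with that side length, containing $s$, and with vertices in $\eta\mathbb Z^d$. Split $I$ into $(J+1)^d$ blocks, and split each block into $M^d$ cells of side $R\eta$. Each cell is the support of one spline $\psi_{\bar\ell k}$. By \eqref{eq:good}, some block $I'$ has no cell with an exceptional index.

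On each cell of $I'$, the continuous function $D$ attains its mean with respect to the weight $\psi_{\bar\ell k}f_S$. By \eqref{eq:good}, this mean is at most $CJ\delta^e\eta^{-d}$ in absolute value. Let $P$ be the Taylor polynomial of $D$ at $s$ of degree $r-1$, so that $|D-P|\le C(J\eta)^r$ on $I$. Each cell of $I'$ then contains a point at which $|P|\le CH$. Lemma~\ref{lem:poly}(i) gives
\[
\sup_{I'}|P|\le CH+\frac{C_{d,r}}M\sup_{I'}|P| .
\]
Taking $M\ge2C_{d,r}$ yields $\sup_{I'}|P|\le CH$. Lemma~\ref{lem:poly}(ii) now gives $|D(s)|=|P(s)|\le CJ^{dr}H$, which is \eqref{eq:step2}.

Since $\eta^{d+r}\le C\delta^e$ and $\bar\ell\le C\log(1/\delta)$, the bounds \eqref{eq:step1} and \eqref{eq:step2} imply \eqref{eq:modulus}.\hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem~\ref{th:index}.}
Fix $\vartheta$ such that Lemma~\ref{lem:graph} holds for every $m$. By Proposition~\ref{prop:reduction}, it suffices to show that $\Omega_f(\delta,\gamma)=O(\delta^{1-\nu})$ for all $\gamma\le d/2$ and $\nu>0$. Let $(h,\beta)$ lie in the unit ball and satisfy \eqref{eq:constraints}, and define
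\[
U(s,y):=\int h(z)F(z-y_1\,|\,s,y_2,\dots,y_q)\,dz+x^T\beta .
\]
Each derivative of $U$ is bounded on compact sets, uniformly in $(h,\beta)$. Moreover, $g(s)=U(s,\vartheta(s))$ and $D(s)=\partial_{y_1}U(s,\vartheta(s))$.

Fix $m>2d$ and take $\eta=2^{-\ell}\in[\delta^{1/m},2\delta^{1/m})$. Let $I$ be a dyadic cube of side $\eta$. In the notation of Lemma~\ref{lem:graph}, put
\[
\widetilde U(u,\zeta):=U\big(s_I+\eta u,\ T_I(s_I+\eta u)+\eta^r\zeta\big),\qquad(u,\zeta)\in\mathcal D .
\]
Since $r\ge1$, the derivatives of $\widetilde U$ of order $m+1$ are $O(\eta^{m+1})$. Its Taylor polynomial $P$ of degree $m$ at the origin therefore satisfies
\[
|\widetilde U-P|+|\nabla(\widetilde U-P)|\le C\eta^{m+1}\quad\text{on }\mathcal D .
\]

By Lemma~\ref{lem:graph}, the function $u\mapsto P(u,\zeta_I(u))$ reaches $\eta\|P\|_{\mathcal D}$ in absolute value. Its Lipschitz constant is at most $C\|P\|_{\mathcal D}$. It thus keeps one sign, and stays at least $\eta\|P\|_{\mathcal D}/2$ in absolute value, on a subcube of $[0,1]^d$ of side $c\eta$.

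In the variable $s$, this subcube has side $c\eta^2$. It contains the support of some $\varphi_{\ell'j}$ with $\ell'=2\ell+O(1)$. As $m>2d$, we have $2^{\ell'd}\le1/\delta$ for small $\delta$. Also $\E\{\varphi_{\ell'j}(S)\}\ge c\eta^{2d}$. Hence \eqref{eq:constraints} gives
\[
\eta\|P\|_{\mathcal D}/2-C\eta^{m+1}\le C\delta\eta^{-2d-2|\gamma|}.
\]
On $I$ we have $D=\eta^{-r}\partial_{\zeta_1}\widetilde U(u,\zeta_I(u))$. By Lemma~\ref{lem:poly}(i),
\[
\sup_I|D|\le C\eta^{-r}\big(\eta^m+\delta\eta^{-2d-2|\gamma|-1}\big)\le C\delta^{1-(r+2d+2|\gamma|+1)/m}.
\]
This holds for every $I$, and $m$ is arbitrarily large.\hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem~\ref{th:opt}.}
Write $\T_Qh(s):=\E\{h(Q(s,V))\}$ and $\theta_Q(h):=\E\{h'(Q(S,V))\}$, and let $\|\cdot\|_2$ be the norm of $L^2(f_S)$. For fixed $h\in\HH$, both $\T_Qh\in L^2(f_S)$ and $\theta_Q(h)$ are continuous in $Q$.

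\medskip
$(i)$ Only finitely many constraints in \eqref{eq:constraints} are nontrivial. By scaling, making them strict does not change $\Omega$. Hence $Q\mapsto\Omega_{f_Q}(\delta,d/2)$ is lower semicontinuous. Since $\Omega$ is also nondecreasing in $\delta$, the set
\[
\mathcal G:=\big\{Q\in\QQ_+:\ \text{for every }\nu>0,\ \Omega_{f_Q}(\delta,d/2)\le\delta^{2\kappa-\nu}\text{ for all small }\delta\big\}
\]
is Borel. By Proposition~\ref{prop:reduction}, the exponent $\kappa$ is attained on $\mathcal G$.

Regard $\Pi_r$ as a compactly supported measure on $\QQ$, carried by functions of $s$ alone. If $Q\notin\QQ_+$, then $Q+b\notin\QQ_+$ for every $b$. If $Q\in\QQ_+$, then $f_{Q+b}=(f_Q)_b$, and \eqref{eq:modulus} shows that $Q+b\in\mathcal G$ for almost every $b$. Thus every translate of $\QQ_+\setminus\mathcal G$ is $\Pi_r$-null.

\medskip
$(ii)$ Suppose first that $r\le d/2$, so that $\kappa=1/2$. For any $Q\in\QQ_+$, choose $h$ in the unit ball with $\theta_Q(h)>0$. Lemma~\ref{lem:two}, applied to $n^{-1/2}h$, excludes every exponent above $1/2$. The open set $\QQ_+$ is not shy.

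Now let $r>d/2$. Let $\mathcal G_j$ be the set of $Q\in\QQ_+$ for which there are $\delta\in(0,1/j)$ and $h$ with
\[
\|h\|_\HH\le1,\qquad\|\T_Qh\|_2<\delta,\qquad\theta_Q(h)>\delta^{2\kappa+1/j}.
\]
Each $\mathcal G_j$ is open. If $Q\in\bigcap_j\mathcal G_j$, apply Lemma~\ref{lem:two} with $n_j=\lfloor\delta^{-2}\rfloor$, which tends to infinity with $j$. At this sample size, every estimator errs by at least $c\,n_j^{-\kappa-1/(2j)}$ with probability at least $1/4$, for some element of $\mathcal P(f_Q)$. So no estimator has an exponent above $\kappa$ at $f_Q$.

It remains to prove that $\bigcap_j\mathcal G_j$ is not shy. It suffices to show that it contains a translate of every nonempty compact set $\mathcal K\subset\QQ$. The set $\mathcal O:=\{Q_0:Q_0+\mathcal K\subset\QQ_+\}$ is open. It is nonempty, because it contains $(s,v)\mapsto Cv$ for large $C$. The sets $\mathcal O_j:=\{Q_0:Q_0+\mathcal K\subset\mathcal G_j\}$ are also open.

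Given $Q_0\in\mathcal O$ and $i\ge1$, apply Lemma~\ref{lem:perturb} to $Q_0+\mathcal K$, and put $\delta:=\eta^{2r+d/2}$. Then $\delta^{2\kappa}=\eta^{d+r}$ and $\delta\le\eta$. Hence $Q_0+\Delta_\eta\in\mathcal O_j$ for small $\eta$, while $\|\Delta_\eta\|_i\to0$. Each $\mathcal O_j$ is therefore dense in $\mathcal O$. By Baire's theorem, $\bigcap_j\mathcal O_j$ is nonempty.

\medskip
$(iii)$ Fix $m$. Take $e_0\in C_c^\infty(\R)$ with $e_0'(0)=1$ and $\int x^ke_0(x)dx=0$ for $k<m$. Put $\tau:=n^{-1/(2m)}$ and $h(z):=\tau^{k_0}e_0((z-z_0)/\tau)$. For large $n$, $\|h\|_\HH\le C\tau^{1/2}\le1$. A Taylor expansion of $f(\cdot|s)$ at $z_0$ gives $|\E\{h(Z)|S\}|\le C\tau^{m+k_0}\le n^{-1/2}$. Since $h'(z_0)=n^{-(k_0-1)/(2m)}$ and $m$ is arbitrary, the claim follows from Lemma~\ref{lem:two}.\hfill$\blacksquare$

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial of degree at most $m$ on a box $I\subset\R^k$ whose shortest side has length $\rho$. Then:
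\begin{enumerate}[label=(\roman*)]
\item $\sup_I|\nabla P|\le C_{k,m}\,\rho^{-1}\sup_I|P|$;
\item $\sup_I|P|\le(4k|I|/|E|)^m\sup_E|P|$ for every $E\subset I$ of Lebesgue measure $|E|>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the equivalence of norms in finite dimension and scaling. Part (ii) is the Remez-type inequality of \citet{BG}.
\end{proof}

In the next two lemmas, $f$ is a first stage of order $r$, and $y$ ranges over a compact interval containing all values of all the series \eqref{eq:b}. Define
\[
U_h(s,y):=\int h(z)f(z-y\,|\,s)\,dz .
\]
By Definition~\ref{def:order}, each $\partial_y^jU_h$ is bounded in $C^r$, uniformly over $\|h\|_\infty\le1$. Under the first stage $f_b$, we have $g(s)=U_h(s,b(s))+x^T\beta$ and $D(s)=\partial_yU_h(s,b(s))$.

\begin{lemma}\label{lem:net}
Fix $m\ge1$. For each $t\in(0,1/2]$, the unit ball of $\HH\times\R^p$ has a subset $\mathcal N_t$ with $\log\#\mathcal N_t\le Ct^{-1/m}$ and the following property. For each $(h,\beta)$ in the ball there is $(h^*,\beta^*)\in\mathcal N_t$ such that, for all $(s,y)$,
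\[
|U_h-U_{h^*}|+|\partial_yU_h-\partial_yU_{h^*}|+|x^T(\beta-\beta^*)|\le t .
\]
\end{lemma}
\begin{proof}
Let $k:=2m+2$ and let $\rho$ be a positive integer. Divide $[-\rho,\rho]$ into $2\rho^2$ intervals $I$ of length $1/\rho$, with centers $z_I$. On each interval, replace $f(z-y|s)$ and $\partial_zf(z-y|s)$ by their Taylor polynomials in $z$ of degree $k-1$. Outside $[-\rho,\rho]$, replace them by zero. The error in $L^1(dz)$ is at most $C\rho^{1-k}$, uniformly in $(s,y)$.

Up to this error, $U_h$ and $\partial_yU_h$ are linear combinations, with bounded coefficients, of the $2k\rho^2$ numbers
\[
\int_Ih(z)(z-z_I)^i\,dz\in[-1,1],\qquad i<k .
\]
For a large constant $C'$, take $\rho=\lceil(C'/t)^{1/(k-1)}\rceil$. Round these numbers and the coordinates of $\beta$ to a grid of mesh $t/(C'\rho^2)$, and keep one pair for each rounded vector that occurs. The resulting set has the required property, and its log-cardinality is at most $C\rho^2\log(1/t)\le Ct^{-1/m}$.
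\end{proof}

\begin{lemma}\label{lem:cells}
For $\Pi_r$-almost every $b$ and every $\nu>0$, there is $t_0>0$ such that the following holds under $f_b$. Let $0<t\le t_0$, $2^\ell\le1/t$, and $\|(h,\beta)\|\le1$. If $|\E\{\varphi_{\ell j}(S)g(S)\}|\le t$ for all $j$, then
\[
|\E\{\psi_{\ell k}(S)D(S)\}|\le2^{\ell r}t^{1-\nu}
\]
for all but at most $t^{-\nu}$ indices $k$.
\end{lemma}
\begin{proof}
Let $\Phi_{\ell k}:=\sum_{j\in k+\{0,\dots,R\}^d}\varphi_{\ell j}$. This function takes values in $[0,1]$, equals one on the support of $\psi_{\ell k}$, and is supported in $2^{-\ell}(k+[-1,R+1]^d)$. For a fixed pair $(h,\beta)$, regard
\[
G_{\ell k}:=\E\{\Phi_{\ell k}(S)g(S)\},\qquad D_{\ell k}:=\E\{\psi_{\ell k}(S)D(S)\}
\]
as functions of the coefficients in \eqref{eq:b}. Since $\Phi_{\ell k}\psi_{\ell k}=\psi_{\ell k}$,
\begin{equation}\label{eq:key}
\frac{\partial G_{\ell k}}{\partial\xi_{\ell k}}=a_\ell D_{\ell k}.
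\end{equation}
Divide the indices $k$ into $(R+1)^d$ classes according to their residues modulo $R+1$. Distinct indices $k,k'$ in one class satisfy $\Phi_{\ell k}\psi_{\ell k'}=0$.

Fix $m\ge2$. Let $t=2^{-i}$, $\tau:=t^{1/m}$, and $c_0:=(R+1)^d+1$. Fix a level $\ell\le i+1$, a class, and a pair in $\mathcal N_t$. Condition on all coefficients except the $\xi_{\ell k}$ with $k$ in this class. For such $k$ we then have $G_{\ell k}=F_k(\xi_{\ell k})$, where $F_k$ is a fixed function with $|F_k^{(m)}|\le C$ on $[-1,1]$. Call $k$ \emph{active} if the set $\{y\in[-1,1]:|F_k(y)|>c_0t\}$ has measure larger than $\tau/2$.

Suppose that $k$ is not active, and let $y\in[-1,1]$. Choose an interval $I\subset[-1,1]$ of length $\tau$ that contains $y$. The Taylor polynomial $P$ of $F_k$ at $y$ of degree $m-1$ satisfies $|F_k-P|\le C\tau^m=Ct$ on $I$. So $|P|\le Ct$ on at least half of $I$. The two parts of Lemma~\ref{lem:poly} give $|F_k'(y)|=|P'(y)|\le Ct/\tau$. By \eqref{eq:key},
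\begin{equation}\label{eq:inactive}
|D_{\ell k}|\le Ct/(\tau a_\ell)\quad\text{whenever $k$ is not active}.
\end{equation}

Next consider the event that the class has more than $\tau^{-3}$ active indices and that $|G_{\ell k}|\le c_0t$ throughout the class. By conditional independence, its probability is at most
\[
(1-\tau/4)^{\tau^{-3}}\le\exp(-\tau^{-2}/4).
\]
By Lemma~\ref{lem:net}, there are at most $(i+2)(R+1)^d\exp(C/\tau)$ choices of level, class, and pair. The union bound is summable in $i$. By the Borel--Cantelli lemma, almost surely none of these events occurs when $i$ is large.

For such $i$, let $(h,\beta)$ be any pair in the unit ball with $|\E\{\varphi_{\ell j}(S)g(S)\}|\le t$ for all $j$. Its approximation in $\mathcal N_t$ has $|G_{\ell k}|\le c_0t$ for all $k$. The approximation thus has at most $(R+1)^d\tau^{-3}$ active indices. For every other index, \eqref{eq:inactive} shows that the original pair satisfies
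\[
|D_{\ell k}|\le Ct/(\tau a_\ell)+t\le C2^{\ell r}t^{1-1/m}\log^2(1/t).
\]
A general small $t$ is handled by rounding it up to a power of two. To finish, intersect the events of probability one over all $m$, and take $m\ge4/\nu$.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $\vartheta$ be as in Theorem~\ref{th:index}, and fix $m\ge1$. There is a constant $C_0$ such that, almost surely, the following holds for all large $\ell$. On each dyadic cube $I=s_I+\eta[0,1]^d\subset\cS$ with $\eta=2^{-\ell}$, we can write
\[
\vartheta(s_I+\eta u)=T_I(s_I+\eta u)+\eta^r\zeta_I(u),\qquad u\in[0,1]^d .
\]
Here $T_I$ is a polynomial map of degree below $r$ with coefficients bounded by $C_0$, and $\zeta_I$ has supremum norm and Lipschitz constant at most $C_0$. Moreover, every polynomial $P$ of degree at most $m$ on $\mathcal D:=[0,1]^d\times[-C_0,C_0]^q$ satisfies
\[
\sup_u|P(u,\zeta_I(u))|\ge\eta\|P\|_{\mathcal D},\qquad\text{where }\|P\|_{\mathcal D}:=\sup_{\mathcal D}|P| .
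\]
\end{lemma}
\begin{proof}
Let $\ell_0$ be a constant integer chosen below. Delete from $\vartheta$ the terms of level $\ell+\ell_0$, and let $T_I$ be the Taylor polynomial of degree $r-1$ at $s_I$ of what remains. The remaining function is bounded in $C^r$. The deleted terms contribute $O(2^{-\ell_0r})$ to $\zeta_I$ and $O(2^{-\ell_0(r-1)})$ to its gradient. The stated bounds therefore hold for all values of the coefficients, with $C_0$ independent of $\ell_0$.

Fix $I$, and fix $P$ with $\|P\|_{\mathcal D}=1$. By Lemma~\ref{lem:poly}(i), there is a subcube of $[0,1]^d$ of side $c>0$ on which $\sup_\zeta|P(u,\zeta)|\ge1/2$. Given $N$, choose $\ell_0$ so large that every such subcube contains $N$ disjoint rescaled supports of splines of level $\ell+\ell_0$. Let $u_1,\dots,u_N$ be their centers.

Condition on all coefficients other than the $qN$ coefficients attached to these splines. Then $T_I$ is fixed. The vectors $\zeta_I(u_i)$ are independent, and each is uniform on a cube of side at least $c\ell^{-2}$ inside $[-C_0,C_0]^q$. By Lemma~\ref{lem:poly}(ii), the set $\{\zeta\in[-C_0,C_0]^q:|P(u_i,\zeta)|\le2\eta\}$ has measure at most $C\eta^{1/m}$. For large $\ell$, it follows that
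\[
\Pr\Big(\sup_u|P(u,\zeta_I(u))|\le2\eta\Big)\le(C\ell^{2q}\eta^{1/m})^N\le\eta^{N/(2m)}.
\]

Let $N_0$ be the dimension of the space of polynomials. Its unit sphere has an $\eta$-net with at most $(3/\eta)^{N_0}$ points, and there are $\eta^{-d}$ cubes $I$. With $N=2m(N_0+d+1)$, the union bound is $O(2^{-\ell})$. By the Borel--Cantelli lemma, for all large $\ell$ the supremum exceeds $2\eta$ for every cube and every point of the net. It then exceeds $\eta$ on the whole sphere.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $r\ge1$ and $\HH=H^{k_0}(\R)$. Let $\mathcal K\subset\QQ_+$ be compact, and let $i,j\ge1$ be integers. There are $\Delta_\eta\in\QQ$, with $\|\Delta_\eta\|_i\to0$ as $\eta\to0$, such that the following holds for all small $\eta$. For each $Q\in\mathcal K$, we have $Q+\Delta_\eta\in\QQ_+$, and there is $h$ with
\[
\|h\|_\HH\le1,\qquad\|\T_{Q+\Delta_\eta}h\|_2<\eta^{2r+d/2},\qquad\theta_{Q+\Delta_\eta}(h)>\eta^{d+r+1/j}.
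\]
\end{lemma}
\begin{proof}
All estimates below are uniform over $Q\in\mathcal K$. Put $N:=i+r+3$ and $\tau:=\eta^{1/(j(N+k_0))}$, so that $\eta/\tau\to0$. Choose $m$ such that $\tau^m=o(\eta^{2r+d+1})$.

\emph{Step 1: the perturbation.}
Let $s_0$ be the center of $\cS$. For the multi-indices with $|\alpha|<r$, choose distinct points $v_\alpha\in(0,1)$ with $f_V(v_\alpha)>0$. Take nonzero functions $\rho\in C_c^\infty((-1,1))$ and $\chi\in C_c^\infty((-1,1)^d)$, with $\chi\ge0$. Writing $u:=(s-s_0)/\eta$ and $\rho_\alpha(v):=\rho((v-v_\alpha)/\tau)$, define
\[
\Delta(s,v)=\Delta_\eta(s,v):=\tau^N\eta^r\chi(u)\sum_{|\alpha|<r}u^\alpha\rho_\alpha(v).
\]
Then $\|\Delta\|_i=O(\tau^{N-i})\to0$, and so $Q+\Delta\in\QQ_+$ for small $\eta$.

\emph{Step 2: the structural function.}
The functions $\rho',\rho'',1,x,\dots,x^{m-1}$ are linearly independent on $(-2,2)$. Hence there are $e_1,e_2\in C_c^\infty((-2,2))$, orthogonal to the polynomials of degree below $m$, such that
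\[
\int e_1'\rho=1,\qquad\int e_2'\rho=0,\qquad\int e_2''\rho=1 .
\]
Put $q_\alpha:=\partial_vQ(s_0,v_\alpha)$. For $k=1,2$ and $y\in[-1,1]^d$, define
\[
h_{\alpha k}(z):=e_k\Big(\frac{z-Q(s_0,v_\alpha)}{q_\alpha\tau}\Big),\qquad
\Gamma_{\alpha k}(y):=\E\{h_{\alpha k}'(Q(s_0+\tau y,V))\rho_\alpha(V)\}.
\]
The substitution $v=v_\alpha+\tau x$ gives
\[
\Gamma_{\alpha k}(y)=\frac1{q_\alpha}\int e_k'\Big(\frac{Q(s_0+\tau y,v_\alpha+\tau x)-Q(s_0,v_\alpha)}{q_\alpha\tau}\Big)\rho(x)f_V(v_\alpha+\tau x)\,dx .
\]
The argument of $e_k'$ is bounded in $C^r$ as a function of $y$. It equals $x+o(1)$ when $y=O(\eta/\tau)$. Consequently,
\[
\|\Gamma_{\alpha k}\|_{C^r}\le C,\qquad\Gamma_{\alpha1}(0)=f_V(v_\alpha)/q_\alpha+o(1),\qquad\Gamma_{02}(0)=o(1).
\]
Choose numbers $\lambda_\alpha$ such that
\begin{equation}\label{eq:cancel}
\Gamma_{02}(y)+\sum_{|\alpha|<r}\lambda_\alpha y^\alpha\Gamma_{\alpha1}(y)=O(|y|^r).
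\end{equation}
To do so, set the Taylor coefficients of order below $r$ to zero. When the equations are ordered by $|\alpha|$, the system is triangular with diagonal entries $\Gamma_{\alpha1}(0)$. Its solution is therefore bounded, and $\lambda_0=-\Gamma_{02}(0)/\Gamma_{01}(0)=o(1)$. Define
\[
\bar h:=h_{02}+\sum_{|\alpha|<r}\lambda_\alpha(\eta/\tau)^{|\alpha|}h_{\alpha1}.
\]
This function satisfies $\|\bar h^{(k)}\|_\infty=O(\tau^{-k})$ for each $k$, and $\|\bar h\|_\HH=O(\tau^{1/2-k_0})$.

\emph{Step 3: the reduced form.}
The vanishing moments of $e_1$ and $e_2$, together with Taylor expansions of $f_Q$ and $\partial_zf_Q$ in $z$, give
\begin{equation}\label{eq:bulk}
\|\T_Q\bar h\|_\infty+|\theta_Q(\bar h)|=O(\tau^m)=o(\eta^{2r+d+1}).
\end{equation}
The perturbation vanishes unless $u\in[-1,1]^d$. For such $s$, put $y:=(\eta/\tau)u$. If $\rho_\alpha(v)\neq0$ and $\alpha'\ne\alpha$, then $h_{\alpha'k}$ vanishes near $Q(s,v)$, because the points $Q(s_0,v_\alpha)$ are separated. Hence $\E\{\bar h'(Q(s,V))\Delta(s,V)\}$ equals $\tau^N\eta^r\chi(u)$ times the left side of \eqref{eq:cancel}. A second-order expansion yields
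\[
|\T_{Q+\Delta}\bar h(s)-\T_Q\bar h(s)|\le C\tau^{N-r}\eta^{2r}+C\tau^{2N-2}\eta^{2r}=o(\eta^{2r}).
\]
This difference is supported on a cube of volume $O(\eta^d)$. With \eqref{eq:bulk}, we get $\|\T_{Q+\Delta}\bar h\|_2=o(\eta^{2r+d/2})$.

\emph{Step 4: the average effect.}
In $\bar h$, the coefficient of every $h_{\alpha1}$ is $o(1)$. The substitution used in Step~2 therefore gives
\[
\E\{\bar h''(Q(s,V))\Delta(s,V)\}=\tau^{N-1}\eta^r\chi(u)\big\{f_V(v_0)/q_0^2+o(1)\big\}.
\]
The second-order remainder in the expansion of $\bar h'(Q+\Delta)$ is $O(\tau^{2N-3}\eta^{2r})=o(\tau^{N-1}\eta^r)$, and it is supported on the same cube. Integrating against $f_S\ge1/B$ and using \eqref{eq:bulk}, we obtain $\theta_{Q+\Delta}(\bar h)\ge c\tau^{N-1}\eta^{d+r}$.

Finally, take $h:=\tau^{k_0}\bar h$. Then $\|h\|_\HH\to0$ and $\theta_{Q+\Delta}(h)\ge c\tau^{-1}\eta^{d+r+1/j}$, so all three bounds hold for small $\eta$.
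\end{proof}

\begin{lemma}\label{lem:two}
Suppose that $\|h\|_\HH\le1$ and $\|\E\{h(Z)|S\}\|_2\le n^{-1/2}$ under a first stage $f$. Let $\Lambda$ be a linear functional on $\HH$. For every estimator of $\Lambda(h_0)$, there is an element of $\mathcal P(f)$ under which the error is at least $|\Lambda(h)|/8$ with probability at least $1/4$.
\end{lemma}
\begin{proof}
Let $\beta_0=0$ and $h_0\in\{0,h/4\}$. Put $Y=\E\{h_0(Z)|S\}+\zeta/4$, where $\zeta$ is standard normal and independent of $(Z,S)$. Then $\varepsilon=Y-h_0(Z)$ has conditional mean zero, and $\E\{\varepsilon^4|S\}^{1/4}\le1/2+3^{1/4}/4<1$. So both processes belong to $\mathcal P(f)$.

The Kullback--Leibler divergence between the two sample distributions is $n\|\E\{h(Z)|S\}\|_2^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every test between them thus has an error probability of at least $1/4$ under one of them. Apply this to the test that selects the value of $\Lambda(h_0)$ closest to the estimate.
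\end{proof}

\end{document}
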